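\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\wh}{\widehat}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\FDP}{FDP}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\title{\bf A Short Proof of the Concentration and Screening Properties of Copula Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the concentration theorem of Cheng, Li and Ke for Copula Divergence, and hence of the sure screening and rank consistency bounds for their CD-Screen method. After the Gaussianized variables are clipped to a square, replacing observations by ranks at most doubles the $1$-Wasserstein sampling error, up to a negligible term. The mean of that error is bounded by one integration in polar coordinates, and the result of order two follows from the one of order one. The only tools are Kantorovich--Rubinstein duality and the bounded differences inequality. The resulting bounds have explicit constants and are slightly stronger than the original ones. We also show that the accompanying false discovery rate theorem is false as stated, and we prove a finite-sample replacement for independent inactive features.
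\end{abstract}

\noindent{\it Keywords:} false discovery rate, normal scores, optimal matching, optimal transport

\section{Introduction}

High-dimensional data often contain features with very different marginal distributions, most of which are irrelevant to the response. Marginal screening ranks the features by a measure of dependence and discards those with low scores. Its guarantees rest on a deviation bound for the estimated score that is strong enough to survive a union bound over all features.

\citet{fan2008} introduced this approach with the Pearson correlation, and model-free versions were developed by \citet{li2012} and \citet{liu2022}, among others. Building on transport measures of dependence \citep{mordant2022}, \citet{cheng2026}, henceforth CLK, proposed Copula Divergence and the screening method CD-Screen. Their central result, stated as Theorems~2.2 and~2.3 for the orders $r=1$ and $r=2$, is an exponential deviation bound for a rank-based estimator of this divergence. It holds for every bivariate law with continuous marginals, and their screening theorems are consequences of it.

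The proof in CLK, which is the only one we know, has two substantial parts. First, it controls the error caused by ranks through the Gaussianization theory of \citet{mai2023}, adapted in two truncation lemmas and two further theorems. Second, it controls the sampling error through the multiscale concentration theorem of \citet{fournier2015}. Each part is carried out separately for the two orders.

In this paper, we remove both parts. The argument has three steps.
\begin{enumerate}
\item Ranks need no probabilistic analysis. The estimated and the true Gaussian scores are ordered in the same way, so their average distance is a one-dimensional transport cost. Up to rounding, this cost is dominated by the bivariate sampling error, which has to be bounded in any case (Lemma~\ref{lem:rank}).
\item On a square, the mean sampling error is bounded by one integral identity and the Cauchy--Schwarz inequality, with no decomposition into scales (Lemma~\ref{lem:mean}).
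\item We compare the estimator directly with the clipped population law. The cost of clipping is then deterministic, and no concentration bound for sample tails is needed. On the square, a single use of the bounded differences inequality gives the case $r=1$, and the case $r=2$ follows on the same event.
\end{enumerate}

Several ingredients come from earlier work. The clipping level is the one used by \citet{mai2023} and CLK. The first step uses the classical formula for transport on the line \citep{vallender1974}; see \citet{alfonsi2014} for coordinatewise monotone couplings. The rate in the second step is due to \citet{ajtai1984} for the uniform law and to \citet{talagrand1992} for general laws. The simplest earlier proof of it known to us is that of \citet{bobkov2021}, which uses periodization, Fourier series and heat kernel smoothing. We keep their second moment strategy and replace those three devices by an integration in polar coordinates. The electrostatic view of matching appears in \citet{caracciolo2014} and \citet{ambrosio2019}, and pairing a localized Lipschitz function with a Coulomb field is the method of \citet{chafai2018}. Applying bounded differences to transport costs is standard \citep[e.g.][]{weed2019}. Our contribution is the reduction that makes these elementary tools sufficient.

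We obtain the concentration theorem and both screening probability bounds of CLK at full strength. Two further assertions of CLK are false as printed, so we give counterexamples and corrected statements. These are the almost sure clause of their Theorem~3.2, which needs a normalization when the signal gap shrinks, and their Theorem~4.1 on the false discovery rate (FDR).

Section~\ref{sec:cd} recalls Copula Divergence and states the main theorem. Section~\ref{sec:screen} gives its consequences for screening, Section~\ref{sec:fdr} treats false discoveries, and Section~\ref{sec:conclusion} concludes. The complete proof of the main theorem consists of Appendices~\ref{app:lemmas} and~\ref{app:main}. The other proofs follow it in Appendix~\ref{app:proofs}.

\section{Copula Divergence}\label{sec:cd}

\subsection{Wasserstein Distance and Probit Transformation}

For $r\in\{1,2\}$ and probability measures $\mu,\nu$ on $\RR^2$ with finite $r$-th moments, let
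\[
\cW_r(\mu,\nu)\doteq\inf\big\{(\EE\|\xi-\eta\|_r^r)^{1/r}:\ \xi\sim\mu,\ \eta\sim\nu\big\},
\]
where $\|\cdot\|_r$ is the $\ell_r$ norm. We also write $|\cdot|$ for the Euclidean norm. Let $\Phi$ and $\phi$ be the standard Gaussian cumulative distribution function (CDF) and density, and let $\phi\otimes\phi$ be the standard Gaussian law on $\RR^2$.

Throughout, all features and responses have continuous CDFs. Given a pair $(X,Y)$, let $\gamma$ be the joint law of $S=\Phi^{-1}(F_X(X))$ and $T=\Phi^{-1}(F_Y(Y))$. Its two marginals are standard Gaussian. CLK define Copula Divergence as
\[
CD(X,Y;r)\doteq\cW_r(\gamma,\phi\otimes\phi).
\]

\subsection{Estimation of Copula Divergence}

Take independent copies $(x_i,y_i)$, $i=1,\dots,n$, of $(X,Y)$, with empirical marginal CDFs $\wh F_X$ and $\wh F_Y$. Let $\wh\gamma$ be the empirical measure of the normal scores
\[
(\wh s_i,\wh t_i)\doteq\Big(\Phi^{-1}\big(\tfrac{n}{n+1}\wh F_X(x_i)\big),\ \Phi^{-1}\big(\tfrac{n}{n+1}\wh F_Y(y_i)\big)\Big).
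\]
The estimator is $\wh{CD}(X,Y;r)\doteq\cW_r(\wh\gamma,\phi\otimes\phi)$. Our main theorem bounds its error.

\begin{theorem}[Estimation of Copula Divergence]\label{thm:main}
Let $L=90$ and $n\geqslant3$.
\begin{itemize}
\item[(a)] {\bf When $r=1$}, for every $\varepsilon\geqslant Ln^{-1/2}\log n$,
\[
\PP\Big(\big|\wh{CD}(X,Y;1)-CD(X,Y;1)\big|\geqslant\varepsilon\Big)
\leqslant\exp\Big(-\frac{n\varepsilon^2}{L^2\log n}\Big).
\]
\item[(b)] {\bf When $r=2$}, for every $\varepsilon\geqslant Ln^{-1/4}(\log n)^{3/4}$,
\[
\PP\Big(\big|\wh{CD}(X,Y;2)-CD(X,Y;2)\big|\geqslant\varepsilon\Big)
\leqslant\exp\Big(-\frac{n\varepsilon^4}{L^4\log^2 n}\Big).
\]
\end{itemize}
In particular, for fixed $K>0$ and $\kappa\in[0,\frac1{2r})$, these bounds apply to $\varepsilon=Kn^{-\kappa}$ for all large $n$.
\end{theorem}

Theorem~\ref{thm:main} contains Theorems~2.2 and~2.3 of CLK. The lower limits on $\varepsilon$ have the same order as theirs, and there is no upper limit. Part~(a) has $\log n$ where they have $\log^2n$, and part~(b) omits their additional term of the form $\exp(-C(n\varepsilon^2)^\beta)$.

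CLK write the leading term as $Ce^{-Cy}$, with $y=n\varepsilon^{2r}/\log^2n$ and the same constant in both places. To obtain this exact form, take $C=L^{-2r}/2$, so that our bounds are at most $e^{-2Cy}$. If $L$ is replaced by a larger constant $M$ in the lower limit on $\varepsilon$, then $y\geqslant M^{2r}$, and $e^{-Cy}\leqslant C$ once $M$ is large enough.

\section{Feature Screening with Copula Divergence}\label{sec:screen}

\subsection{Feature Screening Methodology}

Consider a response $Y$ and features $X_1,\dots,X_p$, whose number and joint law may depend on $n$. The active set $\cA$ consists of the indices of the features on which the conditional law of $Y$ depends. Write $D_j\doteq CD(X_j,Y;r)$, and let $\wh D_j$ be its estimate from $n$ independent observations. With threshold $t_n$, CD-Screen retains
\[
\wh\cA(t_n)\doteq\{j:\wh D_j\geqslant t_n\}.
\]
The population and sample gaps between active and inactive features are
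\[
\Delta_n\doteq\min_{j\in\cA}D_j-\max_{j\in\cA^c}D_j,
\qquad
\wh\Delta_n\doteq\min_{j\in\cA}\wh D_j-\max_{j\in\cA^c}\wh D_j.
\]

\subsection{Theoretical Properties for CD-Screen}

We use the signal strength condition of CLK without change.

\begin{condition}\label{cond:signal}
For constants $c_1,c_2>0$, $\kappa_1\in[0,\frac12)$ and $\kappa_2\in[0,\frac1{2r})$,
\[
\text{(a)}\ \ \min_{j\in\cA}D_j^r\geqslant c_1n^{-\kappa_1},
\qquad\qquad
\text{(b)}\ \ \Delta_n\geqslant c_2n^{-\kappa_2}.
\]
\end{condition}

\begin{theorem}[Sure screening property]\label{thm:sure}
Assume Condition~\ref{cond:signal}(a), and let $t_n=(c_tn^{-\tau})^{1/r}$ with $0<c_t<c_1$ and $\tau\geqslant\kappa_1$. There is a constant $C_1>0$ such that, for all large $n$,
\[
\PP\big(\cA\subseteq\wh\cA(t_n)\big)\geqslant1-|\cA|\exp\Big(-\frac{C_1n^{1-2\kappa_1}}{\log^rn}\Big).
\]
\end{theorem}

\begin{theorem}[Rank consistency property]\label{thm:rank}
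Assume Condition~\ref{cond:signal}(b). There is a constant $C_2>0$ such that, for all large $n$,
\[
\PP\big(\wh\Delta_n>0\big)\geqslant1-p\exp\Big(-\frac{C_2n^{1-2r\kappa_2}}{\log^rn}\Big).
\]
If $\log p=o(n^{1-2r\kappa_2}/\log^rn)$, then almost surely
\[
n^{\kappa_2}(\wh\Delta_n-\Delta_n)\to0,
\qquad\text{and hence}\qquad
\liminf_{n\to\infty}n^{\kappa_2}\wh\Delta_n\geqslant c_2.
\]
\end{theorem}

These probability bounds imply those in Theorems~3.1 and~3.2 of CLK for both orders. The last assertion shows that, almost surely, all active features are ranked above all inactive ones for all large $n$.

CLK state their almost sure conclusion as $\liminf\wh\Delta_n>0$. By Theorem~\ref{thm:rank}, this holds exactly when $\liminf\Delta_n>0$, which covers every fixed model and the case $\kappa_2=0$. When $\kappa_2>0$, Condition~\ref{cond:signal}(b) allows $\Delta_n\to0$, and the factor $n^{\kappa_2}$ cannot be dropped. Appendix~\ref{app:screen} gives an example.

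\section{False Discovery Control for CD-Screen}\label{sec:fdr}

The CD-FDR procedure of CLK draws $m$ independent uniform permutations, independently of the data. For each permutation $\pi$, it evaluates $\wh{CD}$ on the pairs $(i,\pi(i))$. The resulting \emph{reference values} $W^{(1)},\dots,W^{(m)}$ have the law of $\wh{CD}$ for an independent pair. Feature $j$ receives the score
\[
\wh U_j\doteq\frac1m\#\{k:W^{(k)}\leqslant\wh D_j\}-\frac12.
\]
For $\alpha\in(0,1)$, let $T_\alpha$ be the smallest positive $t\in\{|\wh U_1|,\dots,|\wh U_p|\}$ such that
\begin{equation}\label{eq:threshold}
1+\#\{j:\wh U_j\leqslant-t\}\leqslant\alpha\,\#\{j:\wh U_j\geqslant t\},
\end{equation}
with $T_\alpha=\infty$ if there is none. The procedure selects $\{j:\wh U_j\geqslant T_\alpha\}$. The false discovery proportion $\FDP$ is the fraction of selected features that lie in $\cA^c$, with $0/0=0$, and $\FDR\doteq\EE[\FDP]$.

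\begin{condition}\label{cond:weak}
Let $p_0\doteq|\cA^c|$ and $S^c\doteq\#\{j\in\cA^c:\wh U_j<0\}$. Then $p_0\to\infty$ and $\Var(S^c)=o(p_0^2)$.
\end{condition}

Theorem~4.1 of CLK asserts that $\limsup\FDR\leqslant\alpha$ under Conditions~\ref{cond:signal} and~\ref{cond:weak}, provided that $m\to\infty$ and $m=o(n!)$. The next result shows that this is not so.

\begin{proposition}[Failure of FDR control]\label{prop:counter}
Fix $r\in\{1,2\}$ and $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] There are Gaussian models with $|\cA|=1$ and $p=m=n$ that satisfy Conditions~\ref{cond:signal} and~\ref{cond:weak} and have $\FDR\to1$.
\item[(b)] For every sequence $m\to\infty$, there are models that satisfy Condition~\ref{cond:signal}, have all inactive features independent of $Y$, and have $\liminf\FDR\geqslant1/2$. They satisfy Condition~\ref{cond:weak} whenever any sequence of models with all inactive features independent of $Y$ does so for the same $m$.
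\end{itemize}
\end{proposition}

The argument in CLK replaces $\cA^c$ by the set of features independent of $Y$. It then treats their signs as exchangeable after sorting by $|\wh U_j|$. Parts~(a) and~(b) address these two steps in turn. By part~(b), assuming in addition that inactive features are independent of $Y$ leaves the assertion either vacuous or false for $\alpha<1/2$. The mechanism is a block of null scores that move together, which \citet{zhang2026} studies for general thresholds of the form \eqref{eq:threshold}. A stronger condition restores control.

\begin{condition}\label{cond:indep}
The inactive features are mutually independent, and they are jointly independent of $(Y,(X_j)_{j\in\cA})$.
\end{condition}

\begin{theorem}[Finite-sample FDR control]\label{thm:fdr}
Assume Condition~\ref{cond:indep}, and compute the scores after breaking ties among the $\wh D_j$ and $W^{(k)}$ uniformly at random. For all $n$, all $p$ and all $m\geqslant3$,
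\[
\FDR\leqslant\frac{m}{m-2}\,\alpha.
\]
In particular, $\limsup\FDR\leqslant\alpha$ whenever $m\to\infty$.
\end{theorem}

Theorem~\ref{thm:fdr} needs no signal strength condition and no upper bound on $m$. Condition~\ref{cond:indep} is restrictive, but it holds in the FDR simulations of CLK. The proof adapts the supermartingale of \citet{barber2015} to scores that share one reference sample. Related martingale arguments for a shared sample appear in \citet{mary2022} and \citet{gao2023}.

\section{Conclusion and Discussion}\label{sec:conclusion}

In this paper, we reduce the estimation error of Copula Divergence, for both orders, to one quantity: the $1$-Wasserstein distance between a law on a square and its empirical measure. The reduction is deterministic, and the remaining quantity is bounded by a second moment calculation and bounded differences. The screening guarantees then follow by union bounds. We have not tried to optimize the constant $L$.

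False discovery control is a separate matter, because it depends on the joint law of the scores. We establish it only for independent inactive features and with random tie-breaking. Proposition~\ref{prop:counter} shows that an extension to dependent features needs more than Condition~\ref{cond:weak}.

\appendix

\section{Auxiliary Lemmas}\label{app:lemmas}

Besides the triangle inequality for $\cW_r$, the proof of Theorem~\ref{thm:main} uses two textbook facts.
\begin{itemize}
\item \emph{Duality} \citep[Theorem~1.14]{villani2003}. The distance $\cW_1(\mu,\nu)$ is the supremum of $\int f\dd(\mu-\nu)$ over all $f$ that are $1$-Lipschitz for $\|\cdot\|_1$.
\item \emph{Bounded differences} \citep{mcdiarmid1989}. Let $Z$ be a function of $n$ independent variables that changes by at most $c$ when one variable is changed. Then $\PP(Z\geqslant\EE Z+u)\leqslant\exp(-2u^2/(nc^2))$ for $u>0$.
\end{itemize}

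Fix $n\geqslant3$, and set $a\doteq\sqrt{2\log n}$ and $Q\doteq[-a,a]^2$. For real $u$, write $u^*\doteq\max\{-a,\min\{u,a\}\}$. Let $s_i\doteq\Phi^{-1}(F_X(x_i))$ and $t_i\doteq\Phi^{-1}(F_Y(y_i))$. Let $\mu$ be the law of $(S^*,T^*)$, and let $\mu_n$ be the empirical measure of the points $(s_i^*,t_i^*)$, which are independent with law $\mu$.

For $u\geqslant0$ we have $\phi(a+u)\leqslant e^{-a^2/2}\phi(u)=\phi(u)/n$. Integrating this against $1$ and against $u^2$ gives $1-\Phi(a)\leqslant1/(2n)<1/(n+1)$ and $\EE(S-S^*)^2\leqslant1/n$. The same holds for $T$. Therefore
\begin{equation}\label{eq:clip}
\wh\gamma(Q)=1
\qquad\text{and}\qquad
\cW_r(\mu,\gamma)\leqslant2/\sqrt n\quad\text{for }r=1,2.
\end{equation}

\begin{lemma}[Cost of ranking]\label{lem:rank}
Almost surely, $\cW_1(\wh\gamma,\mu)\leqslant2\,\cW_1(\mu_n,\mu)+4a/n$.
\end{lemma}

\begin{proof}
Fix a sample with no ties in either coordinate. Let $G$ and $H$ be the empirical CDFs of the $\wh s_i$ and of the $s_i^*$. Then $G(u)=\lfloor(n+1)\Phi(u)\rfloor/n$, so $|G-\Phi|\leqslant1/n$. We use twice the identity
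\[
|v-w|=\int_{-a}^a\big|\II_{\{v\leqslant u\}}-\II_{\{w\leqslant u\}}\big|\dd u,
\qquad v,w\in[-a,a].
\]
Both $\wh s_i$ and $s_i^*$ are nondecreasing functions of $x_i$. Hence, for each $u$, one of the sets $\{i:\wh s_i\leqslant u\}$ and $\{i:s_i^*\leqslant u\}$ contains the other. Also, the CDF of $S^*$ equals $\Phi$ on $(-a,a)$. So for any coupling $(\xi,\eta)$ of $\mu_n$ and $\mu$,
\[
\frac1n\sum_{i=1}^n|\wh s_i-s_i^*|
=\int_{-a}^a|G-H|
\leqslant\frac{2a}n+\int_{-a}^a|H-\Phi|
\leqslant\frac{2a}n+\EE|\xi_1-\eta_1|.
\]
Add the same bound for the second coordinate and take the infimum over couplings. This gives $\cW_1(\wh\gamma,\mu_n)\leqslant4a/n+\cW_1(\mu_n,\mu)$, and the triangle inequality finishes the proof.
\end{proof}

\begin{lemma}[Mean sampling error]\label{lem:mean}
We have $\EE\,\cW_1(\mu_n,\mu)\leqslant5a\sqrt{(\log n)/n}+20a/n$.
\end{lemma}

\begin{proof}
In the duality formula we may assume $f(0)=0$, so that $|f|\leqslant2a$ on $Q$. With $b(z)\doteq(4a-\|z\|_1)_+$, the function $\max\{-b,\min\{f,b\}\}$ is $1$-Lipschitz, equals $f$ on $Q$, and vanishes for $|z|\geqslant4a$. By mollification, it therefore suffices to consider smooth $f$ supported in the disc $B\doteq\{|z|\leqslant5a\}$ with $|\nabla f|\leqslant\sqrt2$.

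Let $\delta\doteq7a/n$ and $g(z)\doteq\II_{\{|z|>\delta\}}\,z/(2\pi|z|^2)$. In polar coordinates $z=x+\rho e_\theta$, where $e_\theta=(\cos\theta,\sin\theta)$,
\[
\int_B\nabla f(z)\cdot g(x-z)\dd z
=-\frac1{2\pi}\int_0^{2\pi}\!\!\int_\delta^\infty\partial_\rho f(x+\rho e_\theta)\dd\rho\dd\theta
=\frac1{2\pi}\int_0^{2\pi}f(x+\delta e_\theta)\dd\theta.
\]
The right side is within $\sqrt2\,\delta$ of $f(x)$. Integrating in $x$ against $\mu_n-\mu$ and taking the supremum over $f$ yields
\[
\cW_1(\mu_n,\mu)\leqslant2\sqrt2\,\delta+\sqrt2\int_B|\Psi(z)|\dd z,
\qquad
\Psi(z)\doteq\int g(x-z)\,(\mu_n-\mu)(\mathrm{d}x).
\]
Each $\Psi(z)$ is an average of $n$ independent centered vectors, and $|x-z|\leqslant7a$ for $x\in Q$ and $z\in B$. Thus
\[
\EE\int_B|\Psi|^2
\leqslant\frac1n\int_Q\int_B|g(x-z)|^2\dd z\,\mu(\mathrm{d}x)
\leqslant\frac1{2\pi n}\int_\delta^{7a}\frac{\mathrm{d}\rho}{\rho}
=\frac{\log n}{2\pi n}.
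\]
Since $B$ has area $25\pi a^2$, the Cauchy--Schwarz inequality gives $\EE\int_B|\Psi|\leqslant5a\sqrt{(\log n)/(2n)}$. Finally, $2\sqrt2\,\delta\leqslant20a/n$.
\end{proof}

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define $\lambda$ by $\varepsilon=L\sqrt{\log n}\,(\lambda/n)^{1/(2r)}$. In both parts of the theorem, the hypothesis on $\varepsilon$ says that $\lambda\geqslant\log n$, and the claimed bound is $e^{-\lambda}$. Note that $\log n>1$.

Changing one observation moves mass $1/n$ within $Q$, so it changes $\cW_1(\mu_n,\mu)$ by at most $4a/n$. Apply bounded differences with $u=3a\sqrt{\lambda/n}$, together with Lemma~\ref{lem:mean}. With probability at least $1-e^{-\lambda}$,
\[
\cW_1(\mu_n,\mu)\leqslant(5+20+3)\,a\sqrt{\lambda/n}.
\]
On this event, Lemma~\ref{lem:rank} gives $\cW_1(\wh\gamma,\mu)\leqslant60a\sqrt{\lambda/n}$. Since $\|v-w\|_2^2\leqslant2a\|v-w\|_1$ for $v,w\in Q$, we also have $\cW_2^2(\wh\gamma,\mu)\leqslant120a^2\sqrt{\lambda/n}$. For either $r$, the triangle inequality and \eqref{eq:clip} now give
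\[
\big|\wh{CD}(X,Y;r)-CD(X,Y;r)\big|
\leqslant\cW_r(\wh\gamma,\mu)+\cW_r(\mu,\gamma)
\leqslant(60\sqrt2+2)\sqrt{\log n}\,\Big(\frac\lambda n\Big)^{1/(2r)}.
\]
This is less than $\varepsilon$, because $60\sqrt2+2<90$. \qed

\subsection{Proofs of Theorems~\ref{thm:sure} and~\ref{thm:rank}}\label{app:screen}

If an active feature $j$ is not retained, then $D_j-\wh D_j\geqslant(c_1^{1/r}-c_t^{1/r})n^{-\kappa_1/r}$. Since $\kappa_1/r<1/(2r)$, Theorem~\ref{thm:main} and a union bound over $\cA$ prove Theorem~\ref{thm:sure}.

Next, $|\wh\Delta_n-\Delta_n|\leqslant2\max_j|\wh D_j-D_j|$. So for each $K>0$ and all large $n$,
\[
\PP\big(n^{\kappa_2}|\wh\Delta_n-\Delta_n|\geqslant2K\big)
\leqslant p\exp\Big(-\frac{(K/L)^{2r}\,n^{1-2r\kappa_2}}{\log^rn}\Big).
\]
Taking $K=c_2/2$ proves the first assertion of Theorem~\ref{thm:rank}. Under the growth condition on $p$, the right side is summable in $n$ for every $K>0$, and the Borel--Cantelli lemma proves the second. \qed

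\medskip
\noindent\emph{A Gaussian example.} Let $X$ and $e$ be independent standard Gaussian variables, and let $Y=\rho X+\sqrt{1-\rho^2}\,e$ with $0\leqslant\rho\leqslant1$. Then
\begin{equation}\label{eq:gauss}
\rho/4\leqslant CD(X,Y;r)\leqslant2\rho,\qquad r=1,2.
\end{equation}
For the upper bound, couple $(X,Y)$ with $(X,e)$ and note that $\EE(Y-e)^2\leqslant2\rho^2$. For the lower bound, the test function $|s+t|$ gives $CD(X,Y;1)\geqslant2(\sqrt{1+\rho}-1)/\sqrt\pi\geqslant0.4\rho$, and $\cW_2\geqslant\cW_1/\sqrt2$.

Now take $\rho=n^{-\kappa_2}$ with $\kappa_2>0$, let $X_1=X$, and add $n-1$ features independent of $(X,Y)$. By \eqref{eq:gauss}, Condition~\ref{cond:signal}(b) holds and $\Delta_n\to0$. Theorem~\ref{thm:rank} then gives $\wh\Delta_n\to0$ almost surely.

\subsection{Proof of Proposition~\ref{prop:counter}}

Let $X_1,e,e_1,e_2,\dots$ be independent standard Gaussian variables. Put $\rho=1/\sqrt2$ and $Y=\rho(X_1+e)$. In both constructions $\cA=\{1\}$.

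\medskip
\noindent\textbf{Part (a).} Let $X_j=(X_1+\sqrt{255}\,e_j)/16$ for $2\leqslant j\leqslant n$. By \eqref{eq:gauss}, $D_1\geqslant\rho/4$ and $\rho/64\leqslant D_j\leqslant\rho/8$ for $j\geqslant2$. So Condition~\ref{cond:signal} holds with $\kappa_1=\kappa_2=0$.

By Theorem~\ref{thm:main} and a union bound, with probability tending to one, all $\wh D_j$ exceed $\rho/128$ and all $W^{(k)}$ are below it. On this event every score equals $1/2$, so $S^c=0$. Hence $\Var(S^c)\leqslant p_0^2\,\PP(S^c\neq0)=o(p_0^2)$, which is Condition~\ref{cond:weak}. On the same event, all $n$ features are selected once $n\geqslant1/\alpha$, and $\FDP=(n-1)/n$.

\medskip
\noindent\textbf{Part (b).} Let $N=\lfloor m^{1/3}\rfloor$, and take as inactive features $n$ identical copies of each of $e_1,\dots,e_N$. Condition~\ref{cond:signal} holds by \eqref{eq:gauss}. The statistics of the $N$ groups and the $m$ reference values are independent and identically distributed. Let $u_1,\dots,u_N$ be the scores of the groups. Let $\tilde u_l\leqslant u_l$ be the scores obtained after breaking ties among these $N+m$ values at random.

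Reversing the order shows that $(\tilde u_l)$ and $(-\tilde u_l)$ have the same law. Given the order of group $l$ and the reference values, another group $l'$ falls uniformly into $m+2$ gaps, at most two of which give $\tilde u_{l'}=-\tilde u_l$. Thus, for $N\geqslant2$,
\[
\PP\big(\max_l\tilde u_l+\min_l\tilde u_l=0\big)\leqslant\frac{2N^2}{m+2}\to0.
\]
It follows that $\max_lu_l+\min_lu_l>0$ with probability at least $1/2-o(1)$. Moreover, $\EE(1/2-\wh U_1)=\PP(W^{(1)}>\wh D_1)\to0$ by Theorem~\ref{thm:main}, so $\wh U_1>0$ with probability tending to one. When both events occur and $n\geqslant1/\alpha$, the value $t=\max_lu_l$ is positive and satisfies \eqref{eq:threshold}. At least $n$ inactive features are then selected, and $\FDP\geqslant n/(n+1)$.

Finally, $q\doteq\PP(\wh U_j<0\mid W^{(1)},\dots,W^{(m)})$ is the same function of the reference values for every feature independent of $Y$, in any model. If all inactive features are independent of $Y$, conditioning on the reference values gives $\Var(S^c/p_0)\geqslant\Var(q)$. In our model it also gives $\Var(S^c/p_0)\leqslant\Var(q)+1/(4N)$. This proves the assertion about Condition~\ref{cond:weak}. \qed

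\medskip
Both arguments still apply if $T_\alpha$ is defined as the infimum of all $t>0$ satisfying \eqref{eq:threshold}, since this can only enlarge the selected set.

\subsection{Proof of Theorem~\ref{thm:fdr}}

Sort the $p$ feature statistics and the $m$ reference values into one increasing list. Given the observations of $Y$ and of the active features, the inactive statistics and the reference values are independent and identically distributed. Hence, given the positions of the active features, the labels ``inactive'' and ``reference'' are arranged uniformly over the remaining positions.

Let $h\doteq\lceil m/2\rceil\geqslant2$. The possible positive thresholds are $t=1/2-(k-1)/m$ for $1\leqslant k\leqslant h$. At this threshold, \eqref{eq:threshold} compares the features below the $k$-th smallest reference value with those above the $k$-th largest. The procedure selects the latter features, for the largest $k$ at which \eqref{eq:threshold} holds.

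\medskip
\noindent\textbf{A sequential description.} We maintain an upper block, consisting of all entries strictly above the $k$-th largest reference value, and a lower block, which is an initial segment containing exactly $k$ reference values. Initially $k=h$ and the lower block ends at the $h$-th smallest reference value, so the blocks are disjoint. Let $R$ and $R'$ count the features in the upper and lower blocks, and let $V$ and $V'$ count the inactive ones.

If $1+R'\leqslant\alpha R$, stop. Otherwise delete the top entry of the lower block. If that entry is a reference value, decrease $k$ by one and shrink the upper block accordingly. Repeat, and stop with an empty upper block if $k$ reaches zero.

For fixed $k$, the count $R$ is constant, while $R'$ decreases to the number of features below the $k$-th smallest reference value. So the features in the final upper block are exactly the selected ones. At the stopping time,
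\[
\FDP\leqslant\alpha M,\qquad\text{where }M\doteq\frac{V}{1+V'}.
\]

\noindent\textbf{$M$ is a supermartingale.} Let the history consist of the active positions, the block boundaries so far, and the labels outside the blocks. Apart from the known top entry of the initial lower block, permuting the non-active labels within either block does not change the history. Given the history, these labels are therefore arranged uniformly, and independently in the two blocks.

The upper block contains $k-1$ reference values. When $k$ decreases, each of its inactive features therefore remains with probability $(k-1)/k$. In particular, the first step, which always deletes a reference value, does not increase $M$ in conditional mean. A later step that deletes an active feature leaves $M$ unchanged. At any other step with $V'>0$, the conditional mean of the new value of $M$ is
\[
\frac{V'}{k+V'}\cdot\frac{V}{V'}+\frac{k}{k+V'}\cdot\frac{k-1}{k}\cdot\frac{V}{1+V'}=\frac{V}{1+V'}.
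\]
If $V'=0$, the first term is absent and the mean is at most $V$. The number of steps is bounded, so optional stopping gives $\FDR\leqslant\alpha\,\EE M_0$, where $M_0$ is the initial value.

\medskip
\noindent\textbf{The initial value.} Realize the order of the inactive and reference entries by independent uniform variables on $[0,1]$. Let $\theta$ and $\theta'$ be the lengths of the intervals above the $h$-th largest and below the $h$-th smallest reference point. Given these lengths, the initial counts $(V,V')$ have trinomial probabilities $P(v,w)$, which satisfy
\[
\frac{v}{1+w}\,P(v,w)=\frac{\theta}{\theta'}\,P(v-1,w+1),\qquad v\geqslant1.
\]
Summing gives $\EE M_0\leqslant\EE(\theta/\theta')$. The two lengths are sums over disjoint sets of $h$ uniform spacings, so $\theta/\theta'$ is distributed as a ratio of independent $\mathrm{Gamma}(h,1)$ variables. Its mean is $h/(h-1)\leqslant m/(m-2)$. \qed

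\end{document}
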